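\documentclass[a4paper, 11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\erfc}{\operatorname{erfc}}

\begin{document}

\title{All non-trivial radial kernels on infinite dimensional\\ normed spaces are characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine which radial positive definite kernels on an arbitrary infinite dimensional normed space are characteristic. Such a kernel is integrally strictly positive definite with respect to all finite signed Radon measures unless it is constant off the diagonal. This was known for continuous kernels on Hilbert spaces and for completely monotone functions of negative definite kernels. We need no assumption on the norm and no regularity of the kernel. The main step is to show that, for a large class of translation invariant kernels on Banach spaces, the null space of the kernel mean embedding does not depend on the bandwidth.
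\end{abstract}

\section{Introduction}

A bounded measurable kernel, that is, a symmetric positive definite function, maps probability measures to elements of its reproducing kernel Hilbert space (RKHS). The distance between two such elements is the maximum mean discrepancy (MMD), and the kernel is \emph{characteristic} if the map is injective. This property makes kernel two-sample tests consistent \citep{Gretton2012} and kernel scores strictly proper \citep{GneitingRaftery2007,SteinwartZiegel2021}. If even signed measures are embedded injectively, the kernel is \emph{integrally strictly positive definite}. For data in a normed space, the most natural candidates are the \emph{radial} kernels
\begin{equation}\label{eq:radial}
k(x,y) = \varphi\big(\|x-y\|^2\big).
\end{equation}
Our purpose is to decide, on every infinite dimensional normed space, which of them have these two properties.

On $\R^d$, a continuous translation invariant kernel is characteristic exactly if its spectral measure has full support \citep[Theorem 9]{Sriperumbudur2010}. In infinite dimensions, a spectral measure on the dual space need not exist, and other arguments have been developed. \citet{ChristmannSteinwart2010} treat the Gaussian kernel on compact subsets of a separable Hilbert space, and \citet{WynneDuncan2022} prove that it is characteristic on the whole space. Its integral strict positive definiteness is due to \citet[Theorem 3.2]{Guella2022} and \citet[Theorem 3.1]{ZGD2022}. By \citet{Schoenberg1938}, every continuous radial kernel on an infinite dimensional Hilbert space is a mixture of Gaussian kernels. Hence all non-constant ones are integrally strictly positive definite \citep[Corollary 3.2]{ZGD2022}.

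As \citet[Section 4.1]{ZGD2022} point out, the Gaussian kernel is not available on other Banach spaces, where it fails to be positive definite. They show instead that non-constant completely monotone functions of a metric of strong negative type are characteristic. The most general result that we know of is \citet[Theorem 4.5]{Guella2022}: the kernel $f\circ\gamma$ is integrally strictly positive definite if $f$ is non-constant and completely monotone, and $\gamma \ge 0$ is a continuous negative definite kernel with $2\gamma(x,y) > \gamma(x,x)+\gamma(y,y)$ for $x \ne y$. All these results concern mixtures of kernels $e^{-s\gamma}$, and their proofs use the exponential form. For a general norm, no such representation of the radial kernels is known. Describing them is an old problem even in finite dimensions; see \citet{Koldobsky2009}.

We show that a description is not needed. The main result, in Section \ref{sec:radial}, states that on any infinite dimensional normed space, a radial kernel is integrally strictly positive definite as soon as it is not constant off the diagonal. The key to the proof is given in Section \ref{sec:bandwidth}: if a translation invariant kernel has a bounded holomorphic extension to a sector of complex bandwidths, then a measure whose embedding vanishes for one bandwidth has vanishing embedding for all of them. With all bandwidths at hand, we can recover the masses of balls and apply a theorem of \citet{PreissTiser1991}. Section \ref{sec:examples} contains consequences and examples, and Section \ref{sec:discussion} some closing remarks. Notation and the results that we quote are collected in Section \ref{sec:prelim}.

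\section{Preliminaries}\label{sec:prelim}

\subsection{Kernel embeddings}

Our notation is that of \citet{ZGD2022}. For a metric space $X$, let $\M(X)$ be the space of finite signed Borel measures and $\M^*(X)$ the subspace of Radon measures. The two spaces agree if $X$ is Polish, in particular if $X$ is a separable Banach space. The total variation norm of a signed or complex measure $\sigma$ is $\|\sigma\|_{TV} = |\sigma|(X)$.

Let $k$ be a bounded kernel on $X$ such that $k(\cdot,y)$ is Borel measurable for each $y$. The functions in its RKHS $H_k$ are bounded and measurable, and for $\mu\in\M(X)$ the functional $h \mapsto \int h \diff\mu$ is continuous on $H_k$. It is represented by the kernel mean embedding $\Phi_k(\mu) \in H_k$, which satisfies
\[
\Phi_k(\mu)(y) = \int_X k(x,y)\diff\mu(x), \qquad
\|\mu\|_k^2 := \|\Phi_k(\mu)\|_{H_k}^2 = \int_X\int_X k(x,y)\diff\mu(x)\diff\mu(y).
\]
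Thus $\|\mu\|_k = 0$ if and only if $\int k(x,y)\diff\mu(x) = 0$ for all $y \in X$.

\begin{definition}
The kernel $k$ is \emph{integrally strictly positive definite} with respect to $\M \subseteq \M(X)$ if $\mu \in \M$ and $\|\mu\|_k = 0$ imply $\mu = 0$. It is \emph{characteristic} if $\Phi_k$ is injective on the Radon probability measures.
\end{definition}

\subsection{Further notation and quoted results}

The normed spaces on which kernels are defined are real. We write $\Phi_\infty$ for the class of functions
\begin{equation}\label{eq:varphi}
\varphi(t) = \int_{[0,\infty)} e^{-st}\diff\nu(s), \quad t \ge 0,
\end{equation}
with a finite non-negative measure $\nu$, and $\Phi_\infty^+$ for its non-constant members, that is, those with $\nu((0,\infty))>0$. Negative definite kernels are understood as in \citet[Chapter 3]{BCR1984}. Besides standard facts from probability and complex analysis, the proof of the main theorem uses the following four results.

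\begin{enumerate}
\item[(R1)] Two finite non-negative Borel measures on a separable Banach space that agree on all balls are equal \citep{PreissTiser1991}.

\item[(R2)] Every finite affinely independent subset of $\ell^2$ embeds isometrically into every infinite dimensional normed space. This follows from Dvoretzky's theorem and a result of \citet{Shkarin2004}; see also \citet[Theorem 3.1]{Kilbane2016}.

\item[(R3)] If $f\colon[0,\infty)\to\R$ is bounded and $(s,t)\mapsto f(s+t)$ is a kernel on $[0,\infty)$, then $f$ agrees on $(0,\infty)$ with a function in $\Phi_\infty$ \citep[Section 4.4]{BCR1984}.

\item[(R4)] Let $S_\alpha := \{z \in \C\setminus\{0\} : |\arg z| < \alpha\}$ with $0<\alpha\le\pi/2$, let $J\subset(0,\infty)$ be a compact interval of positive length, and let $\lambda>0$. Then there is $\omega \in (0,1]$ such that
\[
|F(\lambda)| \le \Big(\sup_{J}|F|\Big)^{\omega}
\]
for all holomorphic $F$ on $S_\alpha$ with $|F|\le 1$. This is the two-constants theorem \citep[Section 4.3]{Ransford1995}. For $\lambda\notin J$, the exponent $\omega$ is the harmonic measure of $J$ in the domain $S_\alpha\setminus J$, evaluated at $\lambda$.
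\end{enumerate}

\section{Radial kernels on normed spaces}\label{sec:radial}

By a radial kernel on a normed space we mean any positive definite function of the form \eqref{eq:radial}, where $\varphi\colon[0,\infty)\to\R$ is arbitrary. Such a kernel is bounded by $\varphi(0)$. In infinite dimensions it is also measurable, by Lemma \ref{lem:structure} below, so its mean embedding is defined.

\begin{theorem}\label{thm:main}
Let $V$ be an infinite dimensional normed space, and let $k(x,y)=\varphi(\|x-y\|^2)$ be a radial kernel on $V$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $k$ is integrally strictly positive definite with respect to $\M^*(V)$.
\item[(ii)] $k$ is characteristic.
\item[(iii)] $\varphi$ is not constant on $(0,\infty)$.
\end{enumerate}
In particular, every non-constant continuous radial kernel on a separable infinite dimensional Banach space $B$ is integrally strictly positive definite with respect to $\M(B)$.
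\end{theorem}

For Hilbert spaces, the last sentence is \citet[Theorem 3.1 and Corollary 3.2]{ZGD2022}. For infinite dimensional $L^p$-spaces with $1\le p\le 2$, it can be obtained from \citet[Theorem 4.5]{Guella2022}, because their continuous radial kernels are mixtures of the kernels $\exp(-s\|x-y\|^p)$ by a theorem of \citet{BDK1966}. The new feature of Theorem \ref{thm:main} is that both the norm and the kernel are arbitrary. Already on a renormed Hilbert space, there are radial kernels that are not completely monotone functions of any negative definite kernel; see Example \ref{ex:erfc}.

The theorem fails in every finite dimension $d \ge 1$. The Fourier transform of the uniform distribution on the Euclidean unit sphere gives a non-constant continuous radial kernel on $\R^d$, and this kernel is not characteristic by \citet[Theorem 9]{Sriperumbudur2010}. The following version holds regardless of the dimension.

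\begin{theorem}\label{thm:anydim}
Let $V$ be a normed space and $\varphi\in\Phi_\infty^+$. If $k(x,y)=\varphi(\|x-y\|^2)$ is positive definite on $V$, then it is integrally strictly positive definite with respect to $\M^*(V)$.
\end{theorem}

We derive both results from Theorem \ref{thm:bandwidth}, which is proved independently in the next section, and two lemmas. The first lemma is known for continuous kernels \citep{ChristensenRessel1983,Yamasaki1990}. Using (R2) in place of Dvoretzky's theorem removes the continuity assumption.

\begin{lemma}\label{lem:structure}
Let $k(x,y)=\varphi(\|x-y\|^2)$ be a radial kernel on an infinite dimensional normed space $V$. Then $\varphi = \varphi_0 + a 1_{\{0\}}$ with $a \ge 0$ and $\varphi_0\in\Phi_\infty$, and $k_0(x,y) := \varphi_0(\|x-y\|^2)$ is a kernel on $V$.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_n\in\R$, and let $x_{j\ell}\in V$ for $1\le j\le n$ and $1\le \ell\le m$. We apply positive definiteness with the weight $c_j/m$ at $x_{j\ell}$ and use $|k|\le\varphi(0)$ for the terms with $\ell=\ell'$. This gives
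\begin{equation}\label{eq:offdiag}
\frac{1}{m^2}\sum_{\ell\ne\ell'}\sum_{j,j'=1}^n c_jc_{j'}\,k(x_{j\ell},x_{j'\ell'}) \ge -\frac{\varphi(0)}{m}\Big(\sum_{j=1}^n|c_j|\Big)^2 .
\end{equation}

Let $t_1,\dots,t_n>0$, and let $e_{j\ell}$ be orthonormal vectors in $\ell^2$. The points $\sqrt{t_j}\,e_{j\ell}$ are affinely independent. By (R2), we can choose the $x_{j\ell}$ such that $\|x_{j\ell}-x_{j'\ell'}\|^2 = t_j+t_{j'}$ whenever $\ell\ne\ell'$. Letting $m\to\infty$ in \eqref{eq:offdiag}, we find that $\sum_{j,j'}c_jc_{j'}\varphi(t_j+t_{j'})\ge0$. Hence (R3) applies to $\varphi(\varepsilon+\cdot)$ for each $\varepsilon>0$, and so $\varphi$ is completely monotone on $(0,\infty)$. As $\varphi$ is bounded, Bernstein's theorem provides $\varphi_0\in\Phi_\infty$ with $\varphi=\varphi_0$ on $(0,\infty)$. Moreover, $a := \varphi(0)-\varphi_0(0) \ge 0$, since $\varphi\le\varphi(0)$.

Now let $x_1,\dots,x_n\in V$. Choose a vector $e$ outside their linear span, and put $x_{j\ell}=x_j+\delta\ell e$ with $\delta>0$. For $\ell\ne\ell'$, the points $x_{j\ell}$ and $x_{j'\ell'}$ are distinct, so $k$ may be replaced by the continuous function $k_0$ in \eqref{eq:offdiag}. Letting first $\delta\to0$ and then $m\to\infty$ yields $\sum_{j,j'}c_jc_{j'}k_0(x_j,x_{j'})\ge0$.
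\end{proof}

The second lemma says that all bandwidths together determine a measure. Its proof passes through integrals of powers of the distance, whose uniqueness properties were studied by \citet{GorinKoldobskii1987}. Positive definiteness plays no role here.

\begin{lemma}\label{lem:allscales}
Let $B$ be a separable Banach space, $\varphi\in\Phi_\infty^+$ and $\mu\in\M(B)$. If
\begin{equation}\label{eq:allscales}
\int_B \varphi\big(s\|x-y\|^2\big)\diff\mu(x) = 0 \quad\text{for all $s>0$ and $y\in B$,}
\end{equation}
then $\mu=0$.
\end{lemma}

\begin{proof}
The case $B=\{0\}$ is trivial, since $\varphi(0)>0$. Otherwise, we first show that
\[
D := \Big\{y\in B : \int_B\|x-y\|^{-1/2}\diff|\mu|(x)<\infty\Big\}
\]
is dense in $B$. Fix $y_0\in B$, a unit vector $e$, and a linear functional $e'$ of norm one with $e'(e)=1$. For all $x \in B$,
\[
\int_0^1\|x-y_0-te\|^{-1/2}\diff t \le \int_0^1|e'(x-y_0)-t|^{-1/2}\diff t \le 2\sqrt2 .
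\]
By Tonelli's theorem, $y_0+te\in D$ for almost all $t\in(0,1)$, so $y_0$ lies in the closure of $D$.

Fix $y\in D$, and let $\eta$ be the image of $\mu$ under $x\mapsto\|x-y\|^2$. Then $\eta$ is a finite signed measure on $(0,\infty)$ with $\int t^{-1/4}\diff|\eta|(t)<\infty$. Therefore,
\[
m(z) := \int_{(0,\infty)} t^{-z}\diff\eta(t)
\]
is continuous on the strip $0\le\operatorname{Re}z\le1/4$ and holomorphic in its interior. The function $g(t):=\varphi(t)-\varphi(2t)$ is non-negative, and by \eqref{eq:varphi} and Frullani's integral,
\[
\int_0^\infty g(s)\,\frac{\mathrm{d}s}{s} = \nu\big((0,\infty)\big)\log2 \in (0,\infty).
\]
Thus $G(\tau):=\int_0^\infty g(s)s^{i\tau-1}\diff s$ is continuous on $\R$ with $G(0)>0$. By \eqref{eq:allscales}, we have $\int g(st)\diff\eta(t)=0$ for all $s>0$. Integrating this identity against $s^{i\tau-1}\diff s$ and using Fubini's theorem, we obtain
\[
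G(\tau)\,m(i\tau)=0, \quad \tau\in\R.
\]
So $m$ vanishes on an open segment of the imaginary axis. By the reflection principle, it extends holomorphically across this segment, and by the identity theorem it vanishes on the whole strip. In particular, $m(i\tau)=0$ for all $\tau \in \R$. The uniqueness theorem for Fourier transforms, applied in the variable $\log t$, gives $\eta=0$.

Consequently, $\int h(\|x-y\|)\diff\mu(x)=0$ for every bounded continuous function $h$ and every $y\in D$. By dominated convergence, the same is true for every $y\in B$. Hence the positive and the negative part of $\mu$ agree on all balls, open or closed, and (R1) shows that $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anydim}]
Let $\mu\in\M^*(V)$ with $\|\mu\|_k=0$. The measure $\mu$ is concentrated on a $\sigma$-compact set. The closed linear span $B$ of this set in the completion of $V$ is a separable Banach space, and we may regard $\mu$ as an element of $\M(B)$. By continuity, \eqref{eq:radial} defines a kernel on $B$. The function
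\[
\Psi(z,x) := \int_{[0,\infty)}\exp\big(-sz^2\|x\|^2\big)\diff\nu(s), \quad z\in S_{\pi/4},\ x\in B,
\]
is continuous, holomorphic in $z$, and bounded by $\varphi(0)$. It satisfies $\Psi(\lambda,x)=\varphi(\|\lambda x\|^2)$ for $\lambda>0$. By Theorem \ref{thm:bandwidth}, the embedding of $\mu$ vanishes for each of the kernels $\varphi(\lambda^2\|x-y\|^2)$, $\lambda>0$. This is \eqref{eq:allscales}, so $\mu=0$ by Lemma \ref{lem:allscales}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly, (i) implies (ii). If $\varphi$ is constant on $(0,\infty)$, then all atomless Radon probability measures have the same embedding, for instance the uniform distributions on two different segments. Thus (ii) implies (iii). If (iii) holds, then the function $\varphi_0$ in Lemma \ref{lem:structure} belongs to $\Phi_\infty^+$. For $\mu\in\M^*(V)\setminus\{0\}$, Theorem \ref{thm:anydim} gives
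\[
\|\mu\|_k^2 = \|\mu\|_{k_0}^2 + a\sum_{x\in V}\mu(\{x\})^2 > 0. \qedhere
\]
\end{proof}

\section{Translation invariant kernels on Banach spaces}\label{sec:bandwidth}

In this section, $B$ is a separable Banach space, and $\psi\colon B\to\R$ is a continuous function such that $\psi(x-y)$ is a kernel. Changing the bandwidth leads to the kernels
\[
k_\lambda(x,y) := \psi\big(\lambda(x-y)\big), \quad x,y\in B,\ \lambda>0.
\]

\begin{theorem}\label{thm:bandwidth}
Suppose that for some $\alpha\in(0,\pi/2]$, there is a bounded continuous function $\Psi\colon S_\alpha\times B\to\C$ that is holomorphic in its first argument and satisfies $\Psi(\lambda,x)=\psi(\lambda x)$ for all $\lambda>0$ and $x\in B$. Let $\mu\in\M(B)$. If $\|\mu\|_{k_\lambda}=0$ for one $\lambda>0$, then $\|\mu\|_{k_\lambda}=0$ for all $\lambda>0$.
\end{theorem}

The hypothesis makes $\lambda\mapsto\|\mu\|_{k_\lambda}^2$ real analytic. The content of the theorem is that this function cannot have isolated zeros. Boundedness of $\Psi$ is essential for this: for $\psi=\cos$ on $\R$ and $\mu=\delta_0-\delta_{2\pi}$, we have $\|\mu\|^2_{k_\lambda}=2-2\cos(2\pi\lambda)$.

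For the proof, we write $\|\mu\|_{k_\lambda}$ as the $L^2$-norm of a random Fourier transform and then work with the $L^\infty$-norm instead. The latter vanishes for the same measures, and it can be estimated through high moments, in the same way as a spectral radius is estimated through high powers.

If $\psi(0)=0$, then $\psi=0$ and there is nothing to prove. We therefore assume that $\psi(0)=1$, and we put $C:=\sup|\Psi| \ge 1$. By the theorems of Bochner and Kolmogorov, there is a real-valued process $(W(x))_{x\in B}$ on some probability space $(\Omega,\mathcal{F},\mathbb{P})$ with
\begin{equation}\label{eq:process}
\E\exp\Big(i\sum_{j=1}^n t_jW(x_j)\Big) = \psi\Big(\sum_{j=1}^n t_jx_j\Big), \quad t_j\in\R,\ x_j\in B.
\end{equation}
We may take $W$ to be jointly measurable on $\Omega\times B$. Indeed, the characteristic function of $W(x)-W(y)$ is $t\mapsto\psi(t(x-y))$. So there are $\delta_n>0$ such that $\mathbb{P}(|W(x)-W(y)|>2^{-n})\le2^{-n}$ whenever $\|x-y\|\le\delta_n$. Choose Borel maps $q_n\colon B\to B$ with countable range and $\|q_n(x)-x\|\le\delta_n$. Replace $W(x)$ by $\lim_n W(q_n(x))$ where this limit exists in $\R$, and by zero elsewhere. The new process is jointly measurable, and it is a modification of $W$ by the Borel--Cantelli lemma.

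For a complex Borel measure $\sigma$ on $B$ and $\lambda>0$, define
\[
Z_\lambda(\sigma) := \int_B e^{i\lambda W(x)}\diff\sigma(x), \qquad
N_\lambda(\sigma) := \|Z_\lambda(\sigma)\|_{L^\infty(\mathbb{P})} = \lim_{n\to\infty}\big(\E|Z_\lambda(\sigma)|^{2n}\big)^{1/(2n)}.
\]
Then $N_\lambda$ is a seminorm with $N_\lambda(\sigma)\le\|\sigma\|_{TV}$. For $a=(a_1,\dots,a_n)\in(0,\infty)^n$ and $z \in S_\alpha$, let
\[
F_a(z) := \int_{B^{2n}}\Psi\Big(z,\sum_{j=1}^n a_j(x_j-y_j)\Big)\prod_{j=1}^n\mathrm{d}\sigma(x_j)\diff\bar\sigma(y_j).
\]
This function is continuous in $(a,z)$ by dominated convergence, and holomorphic in $z$ by Morera's theorem. By \eqref{eq:process} and Fubini's theorem, it satisfies
\begin{equation}\label{eq:moments}
F_a(\lambda) = \E\prod_{j=1}^n|Z_{\lambda a_j}(\sigma)|^2 \quad\text{for $\lambda>0$}, \qquad\text{and}\qquad \sup_{S_\alpha}|F_a|\le C\|\sigma\|_{TV}^{2n}.
\end{equation}
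The case $n=1$, $a_1=1$ shows that
\begin{equation}\label{eq:L2}
\E|Z_\lambda(\mu)|^2=\|\mu\|_{k_\lambda}^2, \quad \mu\in\M(B).
\end{equation}

We need two lemmas. The first one shows that $\lambda\mapsto N_\lambda(\sigma)$ is continuous at a point where it vanishes. It involves the conformal map
\[
b(z) := \frac{z^{\pi/(2\alpha)}-1}{z^{\pi/(2\alpha)}+1}
\]
of $S_\alpha$ onto the open unit disc, for which $b(1)=0$.

\begin{lemma}\label{lem:schwarz}
Let $\sigma$ be a complex Borel measure on $B$ with $N_1(\sigma)=0$. Then, for all $\lambda>0$,
\[
N_\lambda(\sigma)\le|b(\lambda)|^{1/2}\,\|\sigma\|_{TV}.
\]
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_n>0$ be distinct. For $\lambda=1/a_j$, the product in \eqref{eq:moments} contains the factor $|Z_1(\sigma)|^2$, which is zero almost surely. Hence $F_a$ vanishes at the $n$ distinct points $1/a_j$. The function $z\mapsto b(a_jz)$ maps $S_\alpha$ conformally onto the unit disc and has its zero at $1/a_j$. By Schwarz's lemma, dividing a bounded holomorphic function that vanishes at $1/a_j$ by $b(a_jz)$ yields a holomorphic function with the same bound. The other zeros are retained, so after $n$ divisions we arrive at
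\[
|F_a(z)| \le C\|\sigma\|_{TV}^{2n}\prod_{j=1}^n|b(a_jz)|, \quad z\in S_\alpha.
\]
Now fix $z=\lambda$ and let $a\to(1,\dots,1)$. This gives
\[
\E|Z_\lambda(\sigma)|^{2n}\le C\|\sigma\|_{TV}^{2n}\,|b(\lambda)|^n.
\]
It remains to take the $2n$-th root and to let $n\to\infty$.
\end{proof}

The second lemma transports a strict inequality between $N_\lambda$ and the total variation norm from an interval to all bandwidths.

\begin{lemma}\label{lem:propagation}
Let $\sigma$ be a complex Borel measure on $B$ with $\|\sigma\|_{TV}=1$. Suppose that there are $\theta\in(0,1)$ and a compact interval $J\subset(0,\infty)$ of positive length such that $N_\lambda(\sigma)\le\theta$ for all $\lambda\in J$. Then $N_\lambda(\sigma)<1$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$, and let $\omega$ be the exponent in (R4). For $a=(1,\dots,1)\in\R^n$, it follows from \eqref{eq:moments} that $|F_a/C|$ is at most $1$ on $S_\alpha$ and at most $\theta^{2n}$ on $J$. Therefore,
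\[
\E|Z_\lambda(\sigma)|^{2n}=F_a(\lambda)\le C\theta^{2n\omega}.
\]
Since $\omega$ does not depend on $n$, we conclude that $N_\lambda(\sigma)\le\theta^\omega<1$.
\end{proof}

To combine the two lemmas, we twist $|\mu|$ by a typical path of $e^{i\lambda W}$. Such a path is only measurable and serves as a substitute for a continuous character, much like the generalized characters of \citet{Sreider1950}.

\begin{proof}[Proof of Theorem \ref{thm:bandwidth}]
The hypothesis is preserved if $\psi$ is replaced by $\psi(\lambda\,\cdot)$, and the case $\mu=0$ is trivial. So we may assume that $\|\mu\|_{k_1}=0$ and $\|\mu\|_{TV}=1$. Then $N_1(\mu)=0$ by \eqref{eq:L2}. Suppose that $\|\mu\|_{k_{\lambda_0}}>0$ for some $\lambda_0>0$.

Let $L^2(|\mu|)$ denote the complex $L^2$-space of the probability measure $|\mu|$. It is separable. The path $U:=e^{i\lambda_0W(\cdot)}$ is a Borel random element of this space, because $\|U-g\|_{L^2(|\mu|)}$ is measurable for each $g \in L^2(|\mu|)$ by Fubini's theorem. By separability, $U$ lies almost surely in the support of its distribution. By \eqref{eq:L2}, $\int U\diff\mu=Z_{\lambda_0}(\mu)$ is non-zero with positive probability. Hence the support contains a function $\chi$ with $|\chi|=1$ and
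\[
c := \int_B\chi\diff\mu \ne 0 .
\]
Define $\sigma$ by $\mathrm{d}\sigma=\bar\chi\diff|\mu|$, so that $\|\sigma\|_{TV}=1$. We have
\[
|Z_{\lambda_0}(\sigma)-1| = \Big|\int_B(U-\chi)\bar\chi\diff|\mu|\Big| \le \|U-\chi\|_{L^2(|\mu|)}.
\]
As $\chi$ belongs to the support, the right-hand side is smaller than any given $\varepsilon>0$ with positive probability. Thus
\begin{equation}\label{eq:normone}
N_{\lambda_0}(\sigma)=1.
\end{equation}

Next, write $\mathrm{d}\mu=u\diff|\mu|$ with a measurable function $u\colon B\to\{-1,1\}$. Then $\int\chi u\diff|\mu|=c$, and the Cauchy--Schwarz inequality gives
\[
\|\sigma-\bar c\mu\|_{TV} = \int_B|\chi-cu|\diff|\mu| \le \Big(\int_B|\chi-cu|^2\diff|\mu|\Big)^{1/2} = \sqrt{1-|c|^2}.
\]
Together with Lemma \ref{lem:schwarz} for the measure $\mu$, this shows that for all $\lambda>0$,
\[
N_\lambda(\sigma) \le N_\lambda(\sigma-\bar c\mu)+|c|\,N_\lambda(\mu) \le \sqrt{1-|c|^2}+|c|\,|b(\lambda)|^{1/2}.
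\]
Since $c\ne0$ and $b(1)=0$, the right-hand side is at most some $\theta\in(0,1)$ on a compact interval around $\lambda=1$. Lemma \ref{lem:propagation} now yields $N_{\lambda_0}(\sigma)<1$, which contradicts \eqref{eq:normone}.
\end{proof}

\section{Consequences and examples}\label{sec:examples}

The usual duality arguments turn Theorem \ref{thm:main} into approximation results. The theorem can also be transferred to other spaces by injective maps, as \citet[Proposition 5.2]{ZGD2022} do for maps into Hilbert spaces.

\begin{corollary}\label{cor:consequences}
Let $k$ be a non-constant continuous radial kernel on an infinite dimensional Banach space $B$.
\begin{enumerate}
\item[(a)] $H_k$ is dense in $L^p(P)$ for every Radon probability measure $P$ on $B$ and $1\le p<\infty$.
\item[(b)] For every compact $K\subset B$, the restrictions of the functions in $H_k$ are dense in $C(K)$.
\item[(c)] If $B$ is separable, $X$ is a Polish space, and $T\colon X\to B$ is injective and Borel measurable, then the kernel $k_T(x,x'):=k(T(x),T(x'))$ is integrally strictly positive definite with respect to $\M(X)$.
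\end{enumerate}
\end{corollary}

\begin{proof}
A continuous linear functional on $L^p(P)$ or on $C(K)$ is given by integration against some $\mu\in\M^*(B)$. If it annihilates $H_k$, then $\Phi_k(\mu)=0$, so $\mu=0$ by Theorem \ref{thm:main}. The Hahn--Banach theorem gives (a) and (b).

For (c), let $\mu\in\M(X)$ with $\|\mu\|_{k_T}=0$. The image measure $T\#\mu$ satisfies $\|T\#\mu\|_k=\|\mu\|_{k_T}=0$, and so it vanishes. For each Borel set $A\subseteq X$, the set $T(A)$ is Borel by the Lusin--Souslin theorem. Hence $\mu(A)=(T\#\mu)(T(A))=0$.
\end{proof}

The first example shows that the class of radial kernels is not contained in the class treated by \citet[Theorem 4.5]{Guella2022}.

\begin{example}[A sum of two Hilbert norms]\label{ex:erfc}
Equip $B=\ell^2\times\ell^2$ with the norm $\|x\|=\|x_1\|_2+\|x_2\|_2$, and let
\[
k(x,y):=\erfc\big(\|x-y\|\big), \qquad \erfc(t)=\frac{2}{\sqrt\pi}\int_t^\infty e^{-s^2}\diff s .
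\]
For $r_1,r_2\ge0$, one has
\begin{equation}\label{eq:craig}
\erfc(r_1+r_2)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{r_1^2}{\cos^2\vartheta}-\frac{r_2^2}{\sin^2\vartheta}\Big)\diff\vartheta ,
\end{equation}
see \citet{Behnad2020}; representations of this type for the $\ell^1$-norm go back to \citet{CKS1983}. Hence $k$ is a kernel, and Theorem \ref{thm:main} applies to it.

Suppose that $k=f\circ\gamma$ with $f\in\Phi_\infty^+$ and a negative definite kernel $\gamma\ge0$. As $f$ is strictly decreasing, $\gamma(x,y)=h(\|x-y\|)$ with an increasing function $h$. Passing to $f(h(0)+\cdot)$ and $h-h(0)$, we may assume that $h(0)=0$. Then $\sqrt\gamma$ satisfies the triangle inequality \citep[Section 3.3]{BCR1984}. So $\sqrt h$ is subadditive, and $h(t)/t^2$ has a finite limit $\kappa$ as $t\to\infty$. By \eqref{eq:varphi}, $f(u)\ge c_1e^{-c_2u}$ for some $c_1,c_2>0$, whereas $\erfc(t)\le e^{-t^2}$. This forces $\kappa\ge1/c_2>0$. Consequently,
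\[
\|x-y\|^2=\lim_{n\to\infty}\frac{\gamma(nx,ny)}{\kappa n^2}
\]
is negative definite. This is false. For a unit vector $e\in\ell^2$, give weight $1$ to the points $(0,0)$, $(e,e)$ and weight $-1$ to the points $(e,0)$, $(0,e)$; the corresponding quadratic form equals $8$.

In this example, one could also combine \eqref{eq:craig} with \citet[Lemma 2.1 and Theorem 3.1]{ZGD2022}, since $k$ is a mixture of Gaussian kernels for other norms. That argument depends on an identity specific to this norm and this kernel.
\end{example}

The second example explains why Theorem \ref{thm:main} cannot be proved by merely applying the Fourier criterion on each finite dimensional subspace.

\begin{example}[Finite dimensional subspaces do not suffice]\label{ex:cone}
Let $Q$ be a non-degenerate centered Gaussian measure on $\ell^2$ with covariance operator $A$, and put $q(v)=\langle Av,v\rangle$. In the Hilbert space $H=\ell^2\oplus\ell^2$, consider the closed cone
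\[
\Gamma:=\{(w_1,w_2) \in H : q(w_1)=q(w_2)\}.
\]
Let $\Lambda$ be a probability measure with support $\Gamma$, and define the continuous translation invariant kernel $k(x,y):=\int\cos\langle x-y,w\rangle\diff\Lambda(w)$. For $\mu\in\M(H)$ with Fourier transform $\hat\mu$, we have $\|\mu\|_k^2=\int|\hat\mu|^2\diff\Lambda$. So $\|\mu\|_k=0$ if and only if $\hat\mu=0$ on $\Gamma$. The Fourier transforms $e^{-q(w_1)/2}$ and $e^{-q(w_2)/2}$ of $Q\otimes\delta_0$ and $\delta_0\otimes Q$ agree on $\Gamma$. Therefore, $k$ is not characteristic.

Nevertheless, $k$ is integrally strictly positive definite on each finite dimensional subspace $E$. If $\mu$ is concentrated on $E$, then $\hat\mu$ is invariant under translations by $E^\perp$, so it suffices to check that $\Gamma+E^\perp=H$. Let $w\in H\setminus\Gamma$, say with $q(w_1)<q(w_2)$, and choose $v\ne0$ with $(v,0)\in E^\perp$. Since $q(w_1+tv)\to\infty$ as $t\to\infty$, there is a $t$ with $w+t(v,0)\in\Gamma$.
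\end{example}

\section{Discussion}\label{sec:discussion}

For a non-constant continuous function of the distance on an infinite dimensional normed space, positive definiteness is the only property that has to be checked. Once it holds, the MMD is a metric and the kernel score is strictly proper on all Radon probability measures. Our results do not decide which spaces carry such kernels. For instance, $\ell^p$ with $p>2$ carries none \citep{BDK1966}, and by Lemma \ref{lem:structure} and Theorem \ref{thm:main} it has no characteristic radial kernel, continuous or not.

The proof is qualitative and gives no lower bound for the MMD between two distinct measures. It also does not cover energy distances built from unbounded negative definite functions of the norm. There, exceptions do occur, as the squared distance on a Hilbert space only detects differences in the mean. We do not know whether, in infinite dimensions, every exception is a multiple of a power of the distance.

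\end{document}
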